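\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\occ}{\mathrm{occ}}
\allowdisplaybreaks

\title{The Limits of Offline Decentralized\\ Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperating agents often have to learn from logs that record their own actions but not those of their teammates. An agent then cannot tell whether a good outcome came from its teammates or from luck, and it has been unclear what any method can guarantee. In this paper, we determine that limit for finite-horizon stochastic environments. In the worst case over how the joint action is divided among the agents, every decentralized learner is matched by a \emph{replay strategy}: the team chooses a next state, and each agent repeats its part of one logged transition to that state. This holds for datasets of any size, even when the agents log the same episodes and have any fixed communication budget. It yields a Bellman equation for the best achievable return, and it shows that the \emph{value deviation} of Jiang and Lu is the only safe form of optimism for replay. Against policies whose trajectories the data cover with ratio $C$, the best achievable fraction of the return is exactly $2/(1+\sqrt C)$, for every horizon and every team of two or more. Under state-action coverage and horizon $H$, it is $C^{-(1-2^{-H})}$ up to a factor of $10$. We also find the exact fractions for independently collected datasets under trajectory coverage.
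\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) replaces interaction with a fixed dataset. For a single agent in a finite environment, its limit is well understood: with enough data, the agent can match every policy that the data cover \cite{rashidinejad}. Poor coverage raises the number of samples that are needed, but it does not lower the return that is eventually reached.

Jiang and Lu \cite{jiang} introduced the offline \emph{decentralized} setting of multi-agent RL (MARL), in which each agent learns alone from a dataset that omits the actions of the others. They identified two difficulties. The transitions that an agent sees are averaged over its teammates' old behavior, and agents that learn separately may settle on incompatible policies. One of their remedies, value deviation, reweights next states in proportion to their value. They proved that their operator converges for a range of discount factors, and showed that it works well on benchmarks. Their analysis does not bound the return of the learned team. Guarantees of near-optimality for independent learners assume deterministic dynamics, further interaction, or weak coupling between the agents \cite{lauer,i2q,bql,jin,zhan,zamboni}. This leaves the basic questions of the setting open. How much can a team gain from such data in a general stochastic environment, and how optimistic should its members be?

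In this paper, we answer both questions. If the agents have logged the same episodes, there is one simple way for them to coordinate. They pick a logged transition by looking only at its states, and each repeats what it did there. We call this \emph{replay}. It appears wasteful, since it never relates an agent's actions to their outcomes. Our main theorem says that nothing better exists. Take any task, and divide its actions between two agents by a random table. Every decentralized learner then behaves like a replay strategy, up to an error that vanishes as the action sets grow. The error bound does not depend on the size of the dataset, and it allows a number of communicated bits that is polynomial in the size of the action sets. A centralized learner with enough of the same data finds an optimal policy.

The theorem reduces a question about all learning algorithms to a question about the choice of next states, which we can solve. The only choices that never fall below the behavior policy have the form of value deviation. Replay with value deviation secures a fraction $2/(1+\sqrt C)$ of the return of every policy with trajectory coverage $C$, and no learner secures more. Under state-action coverage the optimal fraction is of order $C^{-(1-2^{-H})}$. Thus, after about $\log_2\log_2 C$ steps, no learner improves on the guarantee of behavior cloning by more than a constant factor. With independently collected datasets, cloning is already optimal at one step, but the fraction $2/(1+\sqrt C)$ returns when the agents' actions are independent given the next state. To our knowledge, these are the first matching upper and lower bounds on the gap between decentralized and centralized offline learning in general stochastic environments.

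\section{Preliminaries}

We consider $N$ agents in a finite multi-agent MDP with horizon $H$. The state space is a disjoint union of layers $\cS=\cS_0\cup\dots\cup\cS_H$, with $\cS_0=\{s_0\}$. At $s\in\cS_h$, the joint action $a=(a_1,\dots,a_N)$ leads to $s'\in\cS_{h+1}$ with probability $P(s'|s,a)$. The shared reward $R(s)$ is nonnegative, $R(s_0)=0$, and the rewards along any path sum to at most $1$. The expected return of a policy $\pi$ is $J(\pi)$. A \emph{problem} $G$ consists of such an MDP and a Markov joint behavior policy $\mu$. Its \textbf{state chain} is
\[
p(s'|s)=\sum_a\mu(a|s)P(s'|s,a).
\]
Let $d(s)$ be the probability that this chain visits $s$. The values of the behavior policy are
\[
V(s)=R(s)+U(s),\qquad U(s)=\sum_{s'}p(s'|s)V(s'),\qquad Q(s,a)=\sum_{s'}P(s'|s,a)V(s'),
\]
with $U=0$ on $\cS_H$.

The data are $n$ independent episodes of $\mu$. The dataset of agent $i$ contains their states and rewards, and only its own actions. We call these datasets \textbf{aligned}, because all agents see the same episodes in the same order. They arise, for example, when a joint dataset is split among the agents, as in some experiments of \cite{jiang}. Section~\ref{sec:independent} treats independently collected datasets.

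A \textbf{learner} $\Alg$ knows $\cS$, $R$ and the action sets. Its agents share an unlimited random string, which is their only source of randomness. They may exchange up to $c$ bits by an interactive protocol. Each agent then acts as a function of its dataset, the random string, the messages, and the states visited so far. Computation is unrestricted. Unless stated otherwise, $c$ is an arbitrary constant, and the learners that we construct have $c=0$. The model is generous on purpose: what is impossible here is also impossible in the setting of \cite{jiang}. We write $J_n(\Alg,G)$ for the expected return of the learned team, and $J_\infty(\Alg,G)=\liminf_nJ_n(\Alg,G)$.

For $C\ge1$, we compare the learner with two benchmarks over Markov joint policies, which may be stochastic:
\begin{align*}
J^*_C&=\sup\{J(\pi):\ \PP_\pi(\xi)\le C\,\PP_\mu(\xi)\text{ for every state-action trajectory }\xi\},\\
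J^{\occ}_C&=\sup\{J(\pi):\ \PP_\pi(s_h=s,a_h=a)\le C\,\PP_\mu(s_h=s,a_h=a)\text{ for all }h,s,a\}.
\end{align*}
As $n\to\infty$, a centralized learner reaches both. The behavior policy earns at least a fraction $1/C$ of each.

\begin{table}[h]
\centering
\caption{Success probabilities in a matrix game.}
\label{tab:game}
\smallskip
\begin{tabular}{c|cccc}
\toprule
$a_1\backslash a_2$&0&1&2&3\\\midrule
0&$1/3$&$1$&$1/3$&$1/3$\\
1&$1$&$1/3$&$1/3$&$1/3$\\
2&$1/3$&$1/3$&$1/3$&$1$\\
3&$1/3$&$1/3$&$1$&$1/3$\\\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:game} illustrates the difficulty. The reward is $1$ for success and $0$ for failure, and both agents behave uniformly. Every action of either agent succeeds half of the time, so any statistic of an action's outcome distribution ranks all actions equally. Yet the data are useful. If both agents repeat what they did in the first successful episode, their success probability rises from $1/2$ to $2/3$. A centralized learner reaches $J^*_4=1$.

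\section{Limits of Offline Decentralized MARL}

We first reduce all learners to replay strategies. We then identify the safe strategies and derive the optimal guarantees. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Replay}

A \emph{target} at $s$ is a state $u$ with $p(u|s)>0$. The joint action in a logged transition from $s$ to $u$ has the distribution
\[
\nu(a|s,u)=\frac{\mu(a|s)P(u|s,a)}{p(u|s)}.
\]
If the team repeats that action, the next state follows the \textbf{replay transition probability}
\[
K(s'|s,u)=\sum_a\nu(a|s,u)P(s'|s,a).
\]
A \emph{replay strategy} $\sigma$ is a probability distribution over the finitely many maps that assign a target at $s_h$ to each state history $(s_0,\dots,s_h)$ with $h<H$. It is defined in terms of the state chain alone. Its expected return $J_G(\sigma)$ is computed with the transitions $K$ of $G$. Drawing the target from $p(\cdot|s)$ reproduces the behavior policy.

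A task may be easy only because of the way its actions are divided, for instance if one agent makes all decisions. We therefore separate the task from its division. A \emph{task} $M$ is a problem whose joint actions are regarded as the actions $b$ of one controller, and whose behavior probabilities are rational. An \textbf{encoding} of $M$ of size $m$ is a family of tables $\phi_s$, one for each nonterminal state, that map $\Z_m$ to actions and satisfy $|\phi_s^{-1}(b)|=m\,\mu(b|s)$. It defines a two-agent problem with action sets $\Z_m$, independent uniform behavior policies, and transitions
\[
P\big(s'\,\big|\,s,\phi_s(a_1+a_2)\big).
\]
Table~\ref{tab:game} is an encoding of size $4$. Every encoding has the same $p$ and $K$ as $M$. A policy of $M$ supported on $\mu$ lifts to the encoding, with the same return and coverage, by choosing uniformly among the joint actions that encode $b$.

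\begin{theorem}\label{thm:sim}
Fix $\cS$, $R$, $p$, integers $m\ge2$ and $n\ge1$, and a two-agent learner that sends at most $c$ bits, where $c$ may depend on $m$. There is a replay strategy $\sigma_{m,n}$ with the following property. Let $M$ be any task with state chain $p$ that has encodings of size $m$. Run the learner with $n$ episodes on a uniformly random such encoding. The distribution of its state path in execution is within total variation distance
\[
\Gamma_M\,\frac{c+\log m}{m^{1/6}}
\]
of that of $\sigma_{m,n}$ in $M$. The constant $\Gamma_M$ depends only on $|\cS|$, $H$ and the smallest positive value of $\mu$.
\end{theorem}

Two features of the statement are essential. The bound does not involve $n$, so it holds even when the pooled data determine the environment to any accuracy. Also, $\sigma_{m,n}$ is the same for all tasks with chain $p$. The learner is therefore unable to adapt its choice of targets to whether good outcomes are caused by actions or by luck.

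Let $\underline J(\Alg,M)$ be the infimum of $J_\infty(\Alg,G)$ over all encodings $G$ of $M$.

\begin{theorem}\label{thm:complete}
Fix $\cS$, $R$ and $p$.
\begin{enumerate}
\item[(a)] For every learner $\Alg$ there is one replay strategy $\sigma$ such that $\underline J(\Alg,M)\le J_M(\sigma)$ for all tasks $M$ with state chain $p$.
\item[(b)] For every replay strategy $\sigma$ there is a learner without communication such that $J_n(\Alg,G)\to J_G(\sigma)$ for all problems $G$ with state chain $p$.
\end{enumerate}
Consequently, every task satisfies $\sup_\Alg\underline J(\Alg,M)=V^{\rep}(s_0)$, where $V^{\rep}=R$ on $\cS_H$ and
\begin{equation}\label{eq:bellman}
V^{\rep}(s)=R(s)+\max_{u:\,p(u|s)>0}\ \sum_{s'}K(s'|s,u)\,V^{\rep}(s').
\end{equation}
\end{theorem}

The supremum includes learners that are designed for $M$ and lack only its encoding. Equation~\eqref{eq:bellman} also tells us exactly when decentralization is free. Restrict the task to the support of $\mu$, and call a target a \emph{witness} if every action that can lead to it is optimal. A policy is optimal if and only if it takes only optimal actions at the states it reaches. Hence $V^{\rep}(s_0)$ equals the optimal return if and only if some replay strategy targets a witness at every nonterminal state it reaches. In a deterministic environment, the successor of an optimal action is always a witness, in line with the success of optimistic learning there \cite{lauer,i2q}. If every action can lead to every next state, a witness exists only where all actions are optimal.

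\subsection{Value Deviation}

A learner that does not know the task can estimate $p$ and $V$, but not $K$. We call a replay strategy \emph{safe} if $J_M(\sigma)\ge J(\mu)$ for every task $M$ with state chain $p$. Suppose that a learner satisfies $J_\infty(\Alg,G)\ge J(\mu)$ on all problems. Then the strategy that dominates it in Theorem~\ref{thm:complete}(a) is safe. Let $q_\sigma(u|s)$ be the probability that $\sigma$ targets $u$ at $s$, when the history is drawn from the state chain conditioned on visiting $s$.

\begin{proposition}\label{prop:safe}
Let $\sigma$ be safe. At every nonterminal state $s$ with $d(s)>0$ whose targets do not all have the same value, there is $\beta_s\ge0$ such that
\begin{equation}\label{eq:vd}
q_\sigma(u|s)=p(u|s)\,\Big(1+\beta_s\big(V(u)-U(s)\big)\Big).
\end{equation}
Conversely, a strategy that independently draws its target at every state from a distribution of this form is safe.
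\end{proposition}

With $\beta_s=1/U(s)$, the factor in \eqref{eq:vd} is the value deviation of \cite{jiang}. Here it is computed from the values of the behavior policy and is used to select transitions, whereas \cite{jiang} uses it inside Q-learning. Any weighting that is not affine in $V$ over the targets falls below the behavior policy on some task. In general, this excludes exponential weights, greedy targets, and weights that first make the next states uniform.

\subsection{An Optimal Instantiation}

Algorithm~\ref{alg:vdr} implements replay with value deviation. It selects a transition from $s$ to $u$ with probability proportional to $p(u|s)V(u)$, so the repeated joint action has the distribution $\mu(a|s)Q(s,a)/U(s)$. This joint policy is known as reward-weighted regression or success conditioning \cite{dayan,peters,russo}. The algorithm samples from it although no agent ever sees a joint action.

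\begin{algorithm}[h]
\caption{Value-deviated replay, as run by agent $i$}
\label{alg:vdr}
\begin{algorithmic}[1]
\STATE Form $H$ disjoint batches of $\lfloor n/H\rfloor$ consecutive episodes.
\FOR{$h=0,\dots,H-1$}
\STATE Using the shared string, mark each episode of batch $h$ independently with probability $\sum_{t>h}R(s_t)$.
\STATE For each $s\in\cS_h$, let $\pi_i(s)$ be the agent's action at $s$ in the first marked episode of batch $h$ that visits $s$. If there is none, choose any action.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ratio}
Let $C\ge1$.
\begin{enumerate}
\item[(a)] On every problem and for every $n\ge H$, Algorithm~\ref{alg:vdr} satisfies
\[
J_n\ \ge\ \frac{2}{1+\sqrt C}\,J^*_C-\frac{\sqrt C\,|\cS|}{\lfloor n/H\rfloor}.
\]
\item[(b)] For every $N\ge2$, $H\ge1$, $\varepsilon>0$ and every learner, there is a problem with independent uniform behavior policies on which $J^*_C=1$ and $J_\infty\le 2/(1+\sqrt C)+\varepsilon$.
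\end{enumerate}
\end{theorem}

The algorithm does not use $C$, so it is optimal for all $C$ at once. Its statistical error depends on neither the number of agents nor the number of actions. Since $J^*_C\le1$, the theorem also shows that the minimax regret with unlimited data is exactly $(\sqrt C-1)/(\sqrt C+1)$.

\subsection{State-Action Coverage}

A centralized learner can combine pieces of different episodes into a policy whose whole trajectories are rare in the data. The benchmark $J^{\occ}_C$ includes such policies. In the worst case, decentralized learners lose this advantage within a few steps.

\begin{theorem}\label{thm:occ}
Let $H\ge1$ and $N\ge2$.
\begin{enumerate}
\item[(a)] One learner without communication satisfies $J_\infty\ge C^{-(1-2^{-H})}J^{\occ}_C$ on every problem and for every $C\ge1$.
\item[(b)] For every $C\ge1$ and every learner, there is a problem with independent uniform behavior policies on which $J^{\occ}_C=1$ and $J_\infty\le10\,C^{-(1-2^{-H})}$.
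\end{enumerate}
\end{theorem}

The learner in (a) applies value deviation in at most one layer, choosing layer $h$ with probability $2^{h-H}$. If $2^H\ge\log_2C$, the bound in (b) is at most $20/C$, while the behavior policy already guarantees $1/C$.

\subsection{Independent Datasets}\label{sec:independent}

Now let each agent hold its own $n$ episodes of $\mu$, independent of the episodes of the others. The agents can still agree on a target, but not on one logged transition. This is enough if the problem is \emph{traceable}, meaning that $\nu(\cdot|s,u)$ is a product distribution over the agents for every $s$ and every target $u$. A problem is traceable if the next state determines the joint action, even through an unknown map. It is also traceable if $\mu$ is a product policy and $P(s'|s,a)=\prod_iP_i(s'_i|s,a_i)$.

The \emph{optimal fraction} for a class of problems is the supremum of the $\rho$ for which some learner has $J_\infty\ge\rho J^*_C$ throughout the class.

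\begin{theorem}\label{thm:independent}
Let the datasets be independent, and let $N\ge2$, $H\ge1$ and $C\ge1$.
\begin{enumerate}
\item[(a)] For problems with product behavior policies, the optimal fraction is $1/C$, even with unlimited communication. Behavior cloning attains it.
\item[(b)] For traceable problems, with possibly correlated behavior, the optimal fraction is $2/(1+\sqrt C)$. It is attained without communication.
\end{enumerate}
\end{theorem}

\section{Related Work}

\subsection{Decentralized MARL}
Distributed Q-learning \cite{lauer} and I2Q \cite{i2q} reach optimal policies in deterministic environments. I2Q does so by aiming at a best next state, which is the deterministic case of \eqref{eq:bellman}. Best possible Q-learning \cite{bql} treats stochastic environments by collecting data under many different teammate policies. Jin et al.\ \cite{jin} bound the error of independent learning by a measure of dependence between the agents. The hardness results of Foster et al.\ \cite{foster} concern online learning in general-sum games. None of these determines what a fixed decentralized dataset is worth.

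\subsection{Offline RL}
The setting and value deviation are due to Jiang and Lu \cite{jiang}. Later guarantees rely on low interaction rank \cite{zhan}, or on local models that approximate the joint one \cite{zamboni}. Tilbury et al.\ \cite{tilbury} exhibit coordination failures of a particular family of algorithms, whereas our bounds apply to all learners. Distributed and federated offline RL \cite{ziomek,woo} divides the samples among machines, each of which sees whole actions.

Conditioning on success is known to be suboptimal in stochastic environments, because it credits actions for luck \cite{paster,brandfonbrener}. Russo \cite{russo} showed that it improves on the behavior policy and solves a $\chi^2$ trust-region problem. Our proof of Theorem~\ref{thm:ratio}(a) applies the same second-moment geometry to whole trajectories. Our main contribution is the converse: for decentralized learners, the worst-case loss of this simple rule cannot be avoided.

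\subsection{Communication Complexity}
That unlimited weakly correlated samples do not enable agreement goes back to Witsenhausen \cite{witsenhausen}. The proof of Theorem~\ref{thm:sim} uses the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{gpw} and the level inequality of Keller, Lifshitz and Marcus \cite{klm}. Fei, Minzer and Wang \cite{fmw} combined tools of these two kinds to prove streaming lower bounds, and we follow their plan of refining a protocol until its rectangles are pseudorandom. In our setting the exposed coordinates do help the players, and we show that they amount exactly to replay.

\section{Examples}

We evaluate \eqref{eq:bellman} on the two tasks that give our lower bounds.

\subsection{Matrix Game}\label{sec:matrix}
Let $C\ge1$ be rational and let $H=1$. The next state is a success, with reward $1$, or a failure, with reward $0$. The good action has behavior probability $1/C$ and always succeeds, so $J^*_C=1$. The bad action succeeds with probability $\theta=1/(1+\sqrt C)$. If $f(b)$ denotes the success probability, then
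\[
\E_\mu f=\frac1C+\frac{C-1}{C}\theta=\frac1{\sqrt C},\qquad
\E_\mu f^2=\frac1C+\frac{C-1}{C}\theta^2=\frac{2\theta}{\sqrt C}.
\]
Targeting success gives $\E_\mu f^2/\E_\mu f=2\theta$, and targeting failure, when it is a target, gives $\theta$. Hence $V^{\rep}(s_0)=2/(1+\sqrt C)$. Table~\ref{tab:game} is the case $C=4$.

\subsection{Chain}\label{sec:chain}
Let $C>1$ be such that $C^{2^{-H}}$ is rational, and put $C_h=\min\{C,\,2^{H-h+1}C^{2^{-h}}\}$. These numbers are rational, and $C=C_0\ge\dots\ge C_H>1$. The state $s_0$ is live, and each later layer has a live and a dead state. Dead states lead to dead states. The last live state has reward $1$, and all other rewards are $0$.

At the live state of layer $h-1$, the good action has behavior probability $1/C_{h-1}$ and always survives. The bad action survives with probability $\theta_h=(C_h-1)/(C_{h-1}-1)$. The behavior policy therefore survives this step with probability $e_h=C_h/C_{h-1}\ge\theta_h$. It takes the good action at each nonterminal live state with overall probability $1/C$, so $J^{\occ}_C=1$.

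Replay survives step $h$ with probability $\theta_h$ if it targets the dead state. If it targets the live state, it survives with probability at most
\[
\frac{1/C_{h-1}+e_h^2}{e_h}=e_h\Big(1+\frac{C_{h-1}}{C_h^2}\Big).
\]
Either $C_h=C$, in which case $e_h=1$, or $C_{h-1}/C_h^2\le2^{h-H}$. In both cases the survival probability is at most $e_h(1+2^{h-H})$. Since $\prod_{k\ge0}(1+2^{-k})<4.8$,
\[
V^{\rep}(s_0)\le4.8\,\frac{C_H}{C}\le9.6\,C^{-(1-2^{-H})}.
\]

\section{Conclusion}

Without assumptions on how the joint action is divided, offline decentralized learning has the same power as replay. This gives a Bellman equation for its limit, singles out value deviation, and determines the optimal guarantees under coverage. The lower bounds are worst-case statements over large joint action sets. They leave room for better results on structured tasks, and they show that such results must use the structure. Our positive results assume that all datasets come from the same Markov behavior policy. Datasets with different behavior policies are subject to the same lower bounds and may be harder still.

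\appendix

\section{Proofs}\label{app:proofs}

\subsection{Two lemmas on spread sets}

Logarithms are natural unless a base is shown. For a nonempty set $X\subseteq\Z_m^T$, let $\Delta(X)=\log(m^{|T|}/|X|)\ge0$. We call $X$ \emph{spread} if a uniform $x\in X$ satisfies $\PP(x_I=v)\le(8/m)^{|I|}$ for all $I\subseteq T$ and $v\in\Z_m^I$. The first lemma is the partition of \cite{gpw}. We include its short proof.

\begin{lemma}\label{lem:partition}
Every nonempty $X\subseteq\Z_m^T$ has a partition into sets $X_1,X_2,\dots$ with the following properties. On $X_k$, the coordinates in some set $I_k$ are constant, and $X_k$ is spread as a subset of $\Z_m^{T\setminus I_k}$. If $k$ is drawn with probability $|X_k|/|X|$ and $\Delta(X_k)$ is computed in $\Z_m^{T\setminus I_k}$, then
\[
\E\big[\Delta(X_k)+2|I_k|\big]\le\Delta(X)+1.
\]
\end{lemma}

\begin{proof}
Let $X'_k$ be what remains of $X$ after removing $X_1,\dots,X_{k-1}$. Choose a maximal $I_k$ such that some value $v$ is taken on $I_k$ by at least a fraction $(8/m)^{|I_k|}$ of $X'_k$. The empty set qualifies, so a maximal set exists. Let $X_k=\{x\in X'_k:x_{I_k}=v\}$. By maximality, $X_k$ is spread on the remaining coordinates. The lower bound on its size gives
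\[
\Delta(X_k)+|I_k|\log8\le\Delta(X)+\log(|X|/|X'_k|).
\]
The expectation of the last term is a lower Riemann sum of $\int_0^1\log\frac1{1-t}\,dt=1$. Finally, $\log8>2$.
\end{proof}

For a function $f$ on $\Z_m^T$, let $\hat f(\alpha)=\E_x[f(x)e^{-2\pi\mathrm i\,\alpha\cdot x/m}]$, where $x$ is uniform. Let $\|f^{=k}\|_2^2$ be the sum of $|\hat f(\alpha)|^2$ over the $\alpha$ with exactly $k$ nonzero coordinates. We use the following result \cite[Theorem 1.5]{klm}. For every $r>1$ there is a constant $c_r$, independent of $m$ and $T$, with this property. If $f$ is $\{0,1\}$-valued with mean $\delta>0$, if $1\le k\le\frac14\log(1/\delta)$, and if $\E[f\mid x_I=v]\le r^{|I|}\delta$ for all $|I|\le k$ and all $v$, then
\begin{equation}\label{eq:klm}
\|f^{=k}\|_2^2\le\delta^2\Big(\frac{c_r\log(1/\delta)}{k}\Big)^k.
\end{equation}

\begin{lemma}\label{lem:mixing}
There is an absolute constant $c_0$ such that the following holds. Let $\Lambda\ge1$, and let $X,Y\subseteq\Z_m^T$ be spread with $\Delta(X),\Delta(Y)\le\Lambda$. For $j\in T$, let $g_j:\Z_m\to\mathbb R$ have mean $1$ and satisfy $|\hat g_j(\alpha)|\le\lambda$ for $\alpha\ne0$. If $c_0\Lambda\lambda\le1/2$, then independent uniform $x\in X$ and $y\in Y$ satisfy
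\[
\Big|\E\prod_{j\in T}g_j(x_j+y_j)-1\Big|\le2c_0\Lambda\lambda.
\]
\end{lemma}

\begin{proof}
Let $f_X=e^{\Delta(X)}\mathbf 1_X$ be the density of $x$, and define $f_Y$ likewise. Put $c_0=\max\{c_8,e^4\}$. Then $\|f_X^{=k}\|_2^2\le(c_0\Lambda)^k$ for all $k\ge1$. For $k\le\Delta(X)/4$ this follows from \eqref{eq:klm} with $r=8$. For larger $k$ it follows from $\|f_X\|_2^2=e^{\Delta(X)}\le e^{4k}$. The same bound holds for $f_Y$. Expanding both densities in characters,
\[
\E\prod_jg_j(x_j+y_j)=\sum_\alpha\hat f_X(\alpha)\hat f_Y(\alpha)\prod_j\hat g_j(-\alpha_j).
\]
The term $\alpha=0$ equals $1$. By Cauchy--Schwarz, the other terms have total modulus at most
\[
\sum_{k\ge1}\lambda^k\|f_X^{=k}\|_2\|f_Y^{=k}\|_2\le\sum_{k\ge1}(c_0\Lambda\lambda)^k\le2c_0\Lambda\lambda.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

We refine the learner's protocol so that it exposes a few logged joint actions and is insensitive to the correlation in all the others. Repeating an exposed action is then replay, and any other action is as good as a fresh draw from $\mu$.

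The shared string and the logged states are known to both agents, and their distribution depends only on $p$. We condition on them and average at the end. Let $\cJ$ index the $nH$ logged transitions. Transition $j$ goes from $o_j$ to $u_j$, and the two agents' actions in it are $x_j$ and $y_j$. Put $z_j=x_j+y_j$. Let $\PP_0$ be the uniform distribution of $(x,y)$ on $\Z_m^\cJ\times\Z_m^\cJ$.

Extend the protocol by letting each agent announce, at the end, its action for every state history. The extended protocol is deterministic and has at most
\[
\bar c=c+2|\cS|^H\lceil\log_2m\rceil
\]
bits. Its transcript determines the joint policy. Set $\Lambda=m^{1/6}$ and $\lambda=m^{-1/3}$. The first three steps below do not involve $M$.

\paragraph{Step 1: Refining the protocol.}
We maintain the rectangle $X\times Y$ of inputs that are consistent with all announcements, and a set $L\subseteq\cJ$ of \emph{exposed} coordinates on which both $x$ and $y$ are constant. We regard $X$ and $Y$ as subsets of $\Z_m^{\cJ\setminus L}$. Initially $L$ is empty and both sets are spread.

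After a bit of the extended protocol, only the speaker's set may fail to be spread. The speaker then performs a \emph{repair}. It partitions its set by Lemma~\ref{lem:partition} and announces the part that contains its input. Let $I$ be the set of coordinates that this part fixes. If $I$ is empty, both sets are spread and the protocol moves on to its next bit. Otherwise, the other agent announces its own values on $I$, and $I$ is added to $L$. Now only that other agent's set may fail to be spread, and it performs a repair in turn. The process ends, because $L$ grows.

The final rectangles, which we call \emph{leaves}, partition the inputs. At each leaf both sets are spread and the joint policy is fixed.

\paragraph{Step 2: Most leaves are good.}
Draw the input from $\PP_0$. At every stage, $x$ and $y$ are conditionally independent and uniform on the current sets. Let $\Phi=\Delta(X)+\Delta(Y)$. One bit raises $\Phi$ in expectation by its conditional entropy, which is at most $\log2$. When an agent announces its values on $I$ and these coordinates are removed, its $\Delta$ changes in expectation by the entropy of those values minus $|I|\log m$, which is at most $0$. Together with Lemma~\ref{lem:partition}, this shows that a repair raises $\Phi+2|L|$ by at most $1$ in expectation.

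Each bit is followed by exactly one repair with empty $I$, so there are at most $\bar c+|L|$ repairs. Summing over the finite protocol tree gives, at the leaf, $\E[\Phi+2|L|]\le\bar c\log2+\bar c+\E|L|$. Hence
\[
\E\big[\Phi+|L|\big]\le2\bar c.
\]

Call a leaf \emph{good} if $\Phi+|L|\le\Lambda$ and the values $z_j$, $j\in L$, are distinct. Consider the moment in a repair just before the second agent announces its values on $I$. Its set is spread, and all other values on $L\cup I$ are already fixed. So for $j\in I$ and $j'\in L$, the conditional probability that $z_j=z_{j'}$ is at most $8/m$. For distinct $j,j'\in I$, it is at most $m(8/m)^2=64/m$. Along any run, the repairs with $|L\cup I|\le\Lambda$ create at most $\Lambda^2/2$ such pairs in total. By Markov's inequality and a union bound,
\begin{equation}\label{eq:bad}
\PP_0(\text{the leaf is not good})\le\frac{2\bar c}{\Lambda}+\frac{32\Lambda^2}{m}.
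\end{equation}

\paragraph{Step 3: The replay strategy.}
Draw a leaf $\cR$ under $\PP_0$. For each history $(s_0,\dots,s_h)$, let $Z_h$ be the sum of the two actions announced for it. If some $j\in L$ has $o_j=s_h$ and $z_j=Z_h$, target $u_j$, using the first such $j$. Otherwise, draw the target independently from $p(\cdot|s_h)$. Averaging over the shared string and the logged states defines $\sigma_{m,n}$, which does not depend on $M$.

In a task $M$, this procedure produces the leaf $\cR$ and the path $\tau=(s_0,\dots,s_H)$ with probability
\begin{equation}\label{eq:ideal}
\PP_0(\cR)\prod_{h<H}K_h,
\end{equation}
where $K_h=K(s_{h+1}|s_h,u_j)$ in the first case and $K_h=p(s_{h+1}|s_h)$ in the second.

\paragraph{Step 4: Random tables are flat.}
Let $1/\kappa$ be the smallest positive value of $\mu$. We may assume that $m$ is large in terms of $\kappa$, $|\cS|$ and $H$, since smaller $m$ are covered by increasing $\Gamma_M$. For a target $u$ at $s$, define
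\[
g_{s,u}(z)=\frac{P(u|s,\phi_s(z))}{p(u|s)}.
\]
This function has mean $1$ and takes values in $[0,\kappa]$. Write $g_j=g_{o_j,u_j}$. By the Markov property, the true distribution $\PP_\phi$ of $(x,y)$ has density $\prod_{j\in\cJ}g_j(z_j)$ with respect to $\PP_0$.

Call $\phi$ \emph{flat} if $|\hat g_{s,u}(\alpha)|\le\lambda$ for all $s$, $u$ and $\alpha\ne0$. Each $\phi_s$ is a uniformly random permutation of a fixed table. The coefficient $\hat g_{s,u}(\alpha)$ has mean $0$, and a transposition changes it by at most $2\kappa/m$. Revealing the permutation one entry at a time therefore gives a martingale with increments of modulus at most $2\kappa/m$. Azuma's inequality for the real and imaginary parts gives
\begin{equation}\label{eq:flat}
\delta_m:=\PP(\phi\text{ is not flat})\le4m|\cS|^2\exp\!\Big(-\frac{m^{1/3}}{16\kappa^2}\Big).
\end{equation}
For a flat $\phi$ and a good leaf $\cR$, Lemma~\ref{lem:mixing} on the coordinates outside $L$ gives
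\begin{equation}\label{eq:leaf}
\PP_\phi(\cR)\ge(1-2c_0m^{-1/6})\,\PP_0(\cR)\prod_{j\in L}g_j(z_j).
\end{equation}

\paragraph{Step 5: Averaging over the tables.}
Fix a good leaf $\cR$ and a path $\tau$, and let
\[
F(\phi)=\prod_{j\in L}g_j(z_j)\ \prod_{h<H}P\big(s_{h+1}\big|s_h,\phi_{s_h}(Z_h)\big).
\]
This function lies in $[0,\kappa^\Lambda]$ and depends on at most $\Lambda+H$ table entries. The entries in the first product are distinct, because the leaf is good. Those in the second are distinct, because they belong to different layers.

Suppose first that the entries of each $\phi_s$ were independent with distribution $\mu(\cdot|s)$. An entry that occurs only in the first product would contribute the factor $1$ to $\E F$. An entry that occurs only in the second would contribute $p(s_{h+1}|s_h)$. An entry that occurs in both would contribute
\[
\sum_b\mu(b|s_h)\frac{P(u_j|s_h,b)}{p(u_j|s_h)}P(s_{h+1}|s_h,b)=K(s_{h+1}|s_h,u_j).
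\]
Thus $\E F$ would equal $\prod_hK_h$.

In a uniform encoding, the entries are instead drawn without replacement. Given at most $\Lambda+H$ other entries, an entry of $\phi_s$ equals an action $b$ in the support of $\mu(\cdot|s)$ with probability at least
\[
\mu(b|s)-\frac{\Lambda+H}{m}\ \ge\ \mu(b|s)\Big(1-\frac{\kappa(\Lambda+H)}{m}\Big).
\]
Since $F\ge0$, it follows that $\E_\phi F\ge(1-\kappa(\Lambda+H)^2/m)\prod_hK_h$. By \eqref{eq:leaf}, the true probability of $(\cR,\tau)$ is therefore at least
\[
(1-2c_0m^{-1/6})\,\PP_0(\cR)\,\Big[\Big(1-\frac{\kappa(\Lambda+H)^2}{m}\Big)\prod_hK_h-\kappa^\Lambda\delta_m\Big].
\]

The total variation distance between the two distributions of $(\cR,\tau)$ is the sum of the positive parts of \eqref{eq:ideal} minus the true probability. With \eqref{eq:bad}, it is at most
\[
\frac{2\bar c}{\Lambda}+\frac{32\Lambda^2}{m}+2c_0m^{-1/6}+\frac{\kappa(\Lambda+H)^2}{m}+|\cS|^H\kappa^\Lambda\delta_m.
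\]
By \eqref{eq:flat} and $\Lambda=m^{1/6}$, the last term decays faster than every power of $m$. So the sum is at most $\Gamma_M(c+\log m)m^{-1/6}$. Discarding $\cR$ and averaging over the conditioning do not increase the distance. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}

(a) The replay strategies form a finite-dimensional simplex, on which $J_M$ is linear. For each $m$, let $\sigma_m$ be a limit point of $\sigma_{m,n}$ as $n\to\infty$. Suppose that $M$ has encodings of size $m$. There are finitely many of them, and returns lie in $[0,1]$. Theorem~\ref{thm:sim} gives
\[
\underline J(\Alg,M)\le\E_\phi\liminf_nJ_n(\Alg,G_\phi)\le\liminf_n\E_\phi J_n(\Alg,G_\phi)\le J_M(\sigma_m)+\Gamma_M\frac{c+\log m}{m^{1/6}},
\]
where $G_\phi$ is the problem that $\phi$ defines. Let $\sigma$ be a limit point of $\sigma_{k!}$ as $k\to\infty$. It does not depend on $M$, and every task has encodings of size $k!$ for all large $k$. Passing to the limit proves (a).

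(b) The agents use the shared string to draw a map from $\sigma$. At a state $s$ with target $u$, each agent repeats its action from the first logged transition from $s$ to $u$. With probability tending to $1$, the data contain every transition with $d(s)p(u|s)>0$. These are the only transitions needed, since $K(s'|s,u)>0$ implies $p(s'|s)>0$. Given the logged states, the joint actions in distinct logged transitions are independent, with distributions $\nu$. On this event the executed path therefore has exactly the distribution of $\sigma$.

Finally, \eqref{eq:bellman} is the Bellman optimality equation of the MDP whose actions are targets and whose transitions are $K$. Hence $\max_\sigma J_M(\sigma)=V^{\rep}(s_0)$. All encodings of $M$ have the same $p$ and $K$, so (a) and (b) give the last claim. \qed

\subsection{Proof of Proposition~\ref{prop:safe}}

Fix $s$ as in the statement, and work in $L^2(p(\cdot|s))$. The functions $g=q_\sigma(\cdot|s)/p(\cdot|s)-1$ and $v=V-U(s)$ have mean zero, and $v\ne0$. Let $\delta$ be a function with mean zero and $|\delta|\le1$. Consider the task with two equally likely actions $\pm$, in which $P(u|s,\pm)=p(u|s)(1\pm\delta(u))$ and both actions follow $p$ at every other state. Its state chain is $p$, and
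\[
K(s'|s,u)=p(s'|s)\big(1+\delta(u)\delta(s')\big).
\]
Targets have no effect away from $s$, so
\[
J_M(\sigma)-J(\mu)=d(s)\,\langle g,\delta\rangle\,\langle v,\delta\rangle.
\]
Suppose that $g$ is not a nonnegative multiple of $v$. Take $\delta$ to be a small positive multiple of $g/\|g\|-v/\|v\|$. Then $\langle g,\delta\rangle>0>\langle v,\delta\rangle$, which contradicts safety.

Conversely, drawing the target from \eqref{eq:vd} gives the joint policy
\[
\pi(a|s)=\mu(a|s)\Big(1+\beta_s\big(Q(s,a)-U(s)\big)\Big).
\]
It satisfies $\sum_a\pi(a|s)Q(s,a)=U(s)+\beta_s\operatorname{Var}_{a\sim\mu(\cdot|s)}Q(s,a)\ge U(s)$. Backward induction gives $J(\pi)\ge J(\mu)$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}

(a) Let $\pi$ have trajectory coverage $C$. At states that $\pi$ does not reach, we may replace it by $\mu$. For a prefix $\xi=(s_0,a_0,\dots,s_h)$ with $h\ge1$, let $\omega(\xi)=\PP_\mu(\xi)R(s_h)$. All sums below range over the prefixes with $\omega>0$. On such a prefix, $Q(s_t,a_t)$ and $U(s_t)$ are positive for $t<h$. Define
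\[
w(\xi)=\prod_{t<h}\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)},\qquad \ell(\xi)=\prod_{t<h}\frac{Q(s_t,a_t)}{U(s_t)}.
\]
Then $w\le C$, $\sum\omega=J(\mu)$ and $\sum\omega w=J(\pi)$. We claim that
\begin{equation}\label{eq:inverse}
\sum\omega w/\ell\le J(\mu)\qquad\text{and}\qquad\sum\omega/\ell\le J(\mu).
\end{equation}
The first sum equals $D(s_0)$, where $D=R$ on $\cS_H$ and
\[
D(s)=R(s)+\sum_{a:\,Q(s,a)>0}\pi(a|s)\frac{U(s)}{Q(s,a)}\sum_{s'}P(s'|s,a)D(s').
\]
If $D\le V$ on the next layer, the inner sum is at most $Q(s,a)$, and so $D(s)\le R(s)+U(s)=V(s)$. Backward induction proves the first inequality. The second is the case $\pi=\mu$.

Let $\theta=1/(1+\sqrt C)$ and $\psi=\theta w+1-\theta$, so that $0\le\psi\le\sqrt C$. From $w^2\le Cw$ and \eqref{eq:inverse},
\[
\sum\omega\psi^2/\ell\le\big(\theta^2C+2\theta(1-\theta)+(1-\theta)^2\big)J(\mu)=2(1-\theta)J(\mu).
\]
Also, $\ell\ge2\psi-\psi^2/\ell$. Hence, for any weights $\zeta(\xi)\in[0,1]$,
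\begin{align}
\sum\omega\zeta\ell&\ge2\sum\omega\psi-2\sqrt C\sum\omega(1-\zeta)-\sum\omega\psi^2/\ell\notag\\
&\ge2\theta J(\pi)-2\sqrt C\sum\omega(1-\zeta).\label{eq:key}
\end{align}

Now put $n_0=\lfloor n/H\rfloor$ and fix $s\in\cS_h$. An episode of batch $h$ visits $s$, takes the joint action $a$ there, and is marked with probability $d(s)\mu(a|s)Q(s,a)$. No marked episode visits $s$ with probability $\eta_s=(1-d(s)U(s))^{n_0}$. If $U(s)>0$, the algorithm therefore assigns $a$ to $s$ with probability at least $(1-\eta_s)\mu(a|s)Q(s,a)/U(s)$. Different layers use independent batches, so
\[
J_n\ge\sum\omega\zeta\ell,\qquad\text{where }\ \zeta(\xi)=\prod_{t<h}(1-\eta_{s_t}).
\]
The prefixes that pass through $s$ before their last state have total weight $d(s)U(s)$. Since $x(1-x)^{n_0}\le1/(en_0)$ on $[0,1]$,
\[
\sum\omega(1-\zeta)\le\sum_sd(s)U(s)\eta_s\le\frac{|\cS|}{en_0}.
\]
Substituting into \eqref{eq:key} and taking the supremum over $\pi$ proves (a).

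(b) Choose a rational $C'\in[1,C]$ with $2/(1+\sqrt{C'})<2/(1+\sqrt C)+\varepsilon$. Take the task of Section~\ref{sec:matrix} with parameter $C'$, and append $H-1$ steps without rewards or choices. Every encoding has $J^*_C=1$. By Theorem~\ref{thm:complete}, one of them has $J_\infty\le2/(1+\sqrt C)+\varepsilon$. For $N>2$, add agents with a single action. They hold only common information, so the first agent can simulate them. \qed

\subsection{Proof of Theorem~\ref{thm:occ}}

(a) The agents jointly choose layer $h\in\{0,\dots,H-1\}$ with probability $2^{h-H}$, and no layer with probability $2^{-H}$. They run Algorithm~\ref{alg:vdr}, except that they mark every episode in the batches of the layers that were not chosen. Let $R_{\le h}=\sum_{t\le h}R(s_t)$ and, with $0/0=0$,
\[
W_h=\E_\mu\big[R_{\le h}+Q(s_h,a_h)^2/U(s_h)\big].
\]
As $n\to\infty$, the team follows $\mu$ outside the chosen layer, and follows $\mu Q/U$ in that layer wherever $U>0$. Rewards are nonnegative, so
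\[
J_\infty\ge2^{-H}J(\mu)+\sum_{h<H}2^{h-H}W_h.
\]

Let $\pi$ have state-action coverage $C$, and put $v_h=\E_\pi[R_{\le h}+U(s_h)]$. Then $v_0=J(\mu)$, $v_H=J(\pi)$ and $v_{h+1}=\E_\pi[R_{\le h}+Q(s_h,a_h)]$. Under $\pi$, almost surely $Q(s_h,a_h)=0$ whenever $U(s_h)=0$. Cauchy--Schwarz and coverage give
\[
v_{h+1}^2\le v_h\,\E_\pi\big[R_{\le h}+Q(s_h,a_h)^2/U(s_h)\big]\le v_h\,CW_h.
\]
Iterating, and then applying the weighted inequality of arithmetic and geometric means,
\[
J(\pi)\le C^{1-2^{-H}}J(\mu)^{2^{-H}}\prod_{h<H}W_h^{2^{h-H}}\le C^{1-2^{-H}}J_\infty.
\]

(b) The case $C=1$ is trivial. Otherwise, choose $C'\in(1,C]$ such that $(C')^{2^{-H}}$ is rational and $9.6\,(C')^{-(1-2^{-H})}<10\,C^{-(1-2^{-H})}$. Apply Theorem~\ref{thm:complete} to the task of Section~\ref{sec:chain} with parameter $C'$, adding agents as above. \qed

\subsection{Proof of Theorem~\ref{thm:independent}}

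As above, it suffices to prove the impossibility claims for $N=2$ and $H=1$. They are trivial for $C=1$, so let $C'\in(1,C)$ be rational.

(a) If $\mu$ is a product policy, each agent estimates and follows its own factor. The return tends to $J(\mu)\ge J^*_C/C$.

For the converse, consider a one-step task with a good action that has behavior probability $1/C'$ and always succeeds, and a bad action that always fails. Every encoding has $J^*_C=1$. In every encoding, each agent's action is uniform and independent of the outcome. The datasets are independent, so their joint distribution is the same for all encodings of a given size. The executed joint action is thus independent of a uniformly random encoding, whatever the agents communicate. It is good with probability $1/C'$, and so some encoding has $J_\infty\le1/C'$. Let $C'\to C$.

(b) Each agent estimates $p$, $V$ and its own factor of $\nu$ from its dataset. For each state, the agents share a uniform random number. Each agent turns this number into a target, by inverting the distribution function of its estimate of $p(u|s)V(u)/U(s)$ in a fixed order of the states. It then draws its action, independently of the others, from its estimated factor of $\nu(\cdot|s,u)$.

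The estimates converge almost surely wherever $d(s)U(s)>0$. At such states the agents choose the same target with probability tending to $1$. By traceability, the distribution of their joint action tends to $\mu Q/U$. Hence $J_\infty\ge\sum\omega\ell$, and \eqref{eq:key} with $\zeta=1$ gives the fraction $2/(1+\sqrt C)$.

For the converse, we let the next state play the role of an episode number. Fix $\varepsilon\in(0,1)$ and a learner $\Alg$ for independent datasets. Let $M$ be the task of Section~\ref{sec:matrix} with parameter $C'$. Choose an encoding size $m$ for which the error in Theorem~\ref{thm:sim} is at most $\varepsilon$. Draw a uniform encoding $\phi$, and then a list $T=(x_j,y_j,r_j)_{j\le n'}$ of $n'$ episodes from it, where $r_j\in\{0,1\}$ is the reward.

Define a one-step problem $G_T$ as follows. Its action sets are $\Z_m$. Its terminal states are the pairs $(j,r)$ with $j\le n'$ and $r\in\{0,1\}$, which have reward $r$, and one further state with reward $0$. Its behavior policy is the empirical distribution of the pairs $(x_j,y_j)$. A joint action $a$ leads to $(j,r_j)$, where $j$ is uniform among the indices with $(x_j,y_j)=a$. If there is no such index, it leads to the further state. Every target determines the joint action, so $G_T$ is traceable.

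A behavior episode of $G_T$ is obtained by drawing $j$ uniformly. Each agent can therefore generate an independent dataset of any size $n$ for $G_T$ from its own part of $T$. Running $\Alg$ on these datasets defines a learner for the aligned data $T$, with the same communication budget. Let $a$ be its joint action, and let $f_\phi(a)$ be the success probability of $a$ in the encoding. By Theorem~\ref{thm:sim} and Section~\ref{sec:matrix}, for every $n$,
\[
\E f_\phi(a)\le\frac2{1+\sqrt{C'}}+\varepsilon.
\]

Call $(\phi,T)$ \emph{typical} if two conditions hold. First, each of the $m^2$ joint actions occurs in $T$ with a success frequency within $\varepsilon$ of its value under $f_\phi$. Second, at least a fraction $1/C$ of the episodes in $T$ use the good action. Since $C'<C$, the law of large numbers lets us fix $n'$ so that $(\phi,T)$ is typical with probability at least $1-\varepsilon$.

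For a typical pair, the behavior policy of $G_T$ conditioned on the good action has coverage at most $C$ and return $1$, so $J^*_C=1$. Moreover, $J_n(\Alg,G_T)\le\E[f_\phi(a)\mid\phi,T]+\varepsilon$. There are finitely many pairs. Averaging over the typical ones and letting $n\to\infty$, we find one with
\[
J_\infty(\Alg,G_T)\le\frac1{1-\varepsilon}\Big(\frac2{1+\sqrt{C'}}+2\varepsilon\Big).
\]
Letting $\varepsilon\to0$ and $C'\to C$ completes the proof. \qed

\end{document}
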